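\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fv}{\mathfrak{v}}

\begin{document}

\title{Observability Matching under Intermittent Sensing:\\
A Lie-Algebraic Criterion for Finite-Memory\\ Extended Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extended Kalman filter (EKF) acquires spurious information when its
linearized model observes directions that the nonlinear system does not. A
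state-dependent transformation removes this defect for one fixed unobservable
subspace. When sensors report intermittently, however, every window of
measurements has its own unobservable subspace. We determine when all of them
can be preserved by a filter that linearizes at its current estimate, corrects
its covariance after each update, and has a finite-dimensional memory with a
piecewise Lipschitz update. For complete analytic systems that satisfy a
nondegeneracy condition on triples of measurements, such a filter exists if and
only if the Lie algebra of the dynamics is finite-dimensional modulo
unobservable vector fields. For reversible dynamics, the criterion is unchanged
if one asks only that no unobservable dimension be lost. The filter is
constructed explicitly. For two or more independent scalar sensors and at least
three observable dimensions, we also characterize the transformations that
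succeed without memory. As consequences, planar range or bearing tracking with
several landmarks admits a finite-memory solution but no such transformation,
while visual-inertial navigation with both inertial biases unknown admits no
finite-memory solution in this class.
\end{abstract}

\section{Introduction}

A principal cause of EKF overconfidence in localization and mapping is
observability mismatch \cite{JU,HMR}. The Jacobians are evaluated at estimates
that do not lie on one trajectory, and the linearized model then observes more
than the system does. Each established remedy has a price. First-estimates and
observability-constrained filters give up the Jacobians at the best available
estimate \cite{HMR}. Full smoothers keep the past and relinearize it. Invariant
filters need a suitable Lie group \cite{BB17,BBB}.

The transformation-based framework of Hao, Tian and He \cite{HTH}, and the
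related affine EKF \cite{SZH}, appear to avoid all three costs. One chooses a
matrix $T(x)$ that makes the unobservable subspace constant, and corrects the
covariance by $T(x^+)^{-1}T(x^-)$ whenever the estimate moves from $x^-$ to
$x^+$. For one subspace of constant dimension, such a matrix always exists
locally.

The multi-source tracking example of \cite{HTH} points to a harder problem.
That system is observable, but it is unobservable while only one landmark
reports, and so a single transformation is sought that serves every landmark.
There are many more subspaces to serve than landmarks. A robot may stop, revisit
a place, or receive too few measurements to fix its pose. Each schedule and each
input leaves its own directions unobserved. Can a recursive filter respect all
of them?

We answer this question for a class of filters much larger than the
transformation-based ones. The filter may keep any finite number of auxiliary
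variables and use them to correct its covariance. No symmetry, error function or
connection is assumed. It turns out that, for nondegenerate systems, a Lie group
must nevertheless be present, and that nothing more is needed.

For complete analytic systems, the contributions are the following.
\begin{itemize}
\item Under a nondegeneracy condition (Assumption~\ref{as:nd}), a finite-memory
filter of this class preserves the unobservable subspace of every window if and
only if the Lie algebra of the observable dynamics is finite-dimensional
(Theorem~\ref{th:main}). The obstruction appears with two measurements and for
every noise tuning.
\item We construct the filter (Theorem~\ref{th:filter}). It rebuilds its
transformation from at most $n$ stored group elements, where $n$ is the state
dimension. It needs neither group-affine dynamics nor equivariant outputs.
\item For two or more independent scalar sources and at least three observable
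dimensions, we characterize the transformations $T(x)$ that suffice without
memory (Theorem~\ref{th:T}). For observable systems this gives a converse, up
to input dependence and scalar factors, to the constant-Jacobian design of
\cite{HTH}.
\item We apply these results to target tracking, cooperative localization and
visual-inertial navigation.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:an} states the
problem and the criterion, and Section~\ref{sec:des} treats the design.
Sections~\ref{sec:tt}--\ref{sec:vins} contain the applications, and
Sections~\ref{sec:dis} and~\ref{sec:con} discuss the results. The main proofs
are in the Appendix.

\section{Related Work}\label{sec:rel}

\subsection{Observability Constraints}
Julier and Uhlmann \cite{JU} exhibited inconsistency for a stationary robot.
Huang, Mourikis and Roumeliotis \cite{HMR} traced it to a loss of unobservable
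dimensions. Sources that each observe part of the state were studied in
\cite{HR}. These works repair the filter by changing its Jacobians. Our
criterion tells when that can be avoided.

\subsection{Transformation-Based Estimators}
In \cite{SZH,HTH}, matching is characterized by constancy of the unobservable
subspace, and the transformed filter is rewritten as an EKF with a covariance
correction. We take that form as our starting point. The approach was extended
to equivariant filters in \cite{THH}. These results concern one unobservable
subspace, or one for each source, and not the family generated by all schedules
and inputs.

\subsection{Lie Group-Based Estimators}
Group-affine systems have autonomous errors and can be preintegrated
\cite{BB17,BB19}. These properties are studied on manifolds with a connection in
\cite{LS}. The closest result to ours is due to van Goor and Mahony \cite{vGM}:
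a controllable system has a synchronous lift exactly when its Lie algebra is
complete and finite-dimensional. A synchronous lift encodes the whole flow map
by definition. A filter in our sense reports only a subspace at its new
estimate, and the main step is to show that even this forces finite
dimensionality.

\subsection{Finite-Dimensional Filters and Geometric Tools}
Lie-algebraic obstructions are classical for exact conditional statistics
\cite{HMS}. They involve the estimation algebra of the Zakai equation and do not
restrict approximate filters. Our proofs adapt the rank-one criterion for
structures of infinite type \cite{GQS}, Sussmann's orbit construction \cite{Su},
and Palais' integration argument \cite{Pa}. The cross-ratio in
Section~\ref{sec:tt} is a classical invariant of webs \cite{BlB}.

\section{Observability Mismatch under Intermittent Sensing}\label{sec:an}

\subsection{Problem Statement}

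Let $M$ be a connected real-analytic manifold of dimension $n$. We write
formulas in coordinates. Consider the nominal model
\begin{equation}\label{eq:sys}
\dot x=f_u(x),\qquad y=h_i(x),\quad i=1,\dots,N .
\end{equation}
The input $u$ is piecewise constant. Source $i$ has $p_i$ components, which may
be angles. Any source may report at any time.

\begin{assumption}\label{as:an}
Each $f_u$ is analytic and complete. For each source there is a $p_i\times n$
matrix $W_i(x)$, whose rows are analytic one-forms on $M$, of generic rank
$p_i$. The function $h_i$ is defined and analytic wherever $W_i$ has full rank,
and $Dh_i$ has the same row space as $W_i$ wherever $h_i$ is defined.
\end{assumption}

This assumption is in force throughout. For range, bearing and camera
measurements, $W_i$ is $Dh_i$ with its denominators cleared.

Let $\cG$ be the group generated by the flows $e^{tf_u}$, $t\in\RR$. For
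$\varphi\in\cG$, we call
\[
(\varphi^*W_i)(x)=W_i(\varphi(x))\,D\varphi(x)
\]
a \emph{block} of source $i$. If $\varphi$ maps the present state to an earlier
one, the block describes what a measurement taken then says about the present
state.

Fix a \emph{tuning}: a process noise covariance $Q\succeq0$, continuous in the
state, and measurement covariances $R_i\succeq0$. A \emph{run} consists of a
prior $(\hat x_0,P_0)$ with $P_0\succ0$, an input, a schedule, and the measured
values.

\begin{definition}\label{def:filter}
A \emph{corrected EKF} propagates its estimate and covariance as the EKF does.
At a measurement, let $H=Dh_i(x^-)$, let $K$ be the Kalman gain (with a
pseudo-inverse if necessary), and let $\tilde y$ be the innovation. The update
is
\begin{equation}\label{eq:upd}
\begin{aligned}
x^+&=x^-+K\tilde y+o(|\tilde y|),\\
P^+&=C\,(I-KH)P^-C^\top ,
\end{aligned}
\end{equation}
where $C$ is invertible, and $(x^+,C)=(x^-,I)$ when $\tilde y=0$. Both $x^+$ and
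$C$ may depend on the whole past.

The filter has \emph{finite memory} if $(x^+,C)=\mathcal U_i(m,\tilde y)$, where
$m\in\RR^D$ is updated recursively, $D$ is fixed, and $\mathcal U_i$ is
\emph{piecewise Lipschitz}. This means that its domain is a countable union of
sets on each of which it is Lipschitz.
\end{definition}

The EKF, the invariant EKF and the filters of \cite{HTH,SZH} have this form. The
regularity condition allows switching and rank tests. Its role is to prevent a
whole history from being hidden in the digits of one number.

A \emph{window} is a set of consecutive measurements $k,\dots,l$, taken at times
$t_j$ from sources $i_j$. Let $\varphi_j$ be the nominal flow from $t_l$ back to
$t_j$. Let $\hat F_j$ be the filter's propagation Jacobian from $t_j$ to
$t_{j+1}$, and put $\hat\Phi_j=C_l\hat F_{l-1}C_{l-1}\cdots\hat F_jC_j$. The
observability matrices of the system and of the estimator are the stacks
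\begin{equation}\label{eq:obs}
\cO(x)=\big[(\varphi_j^*W_{i_j})(x)\big]_{j=k}^{l},\qquad
\hat\cO=\big[H_j\hat\Phi_j^{-1}\big]_{j=k}^{l}.
\end{equation}
We refer both to the end of the window, where the covariance is reported.
Referring them to its start, as in \cite{HTH}, gives the same ranks.

The \emph{rank of the window} is $r=\max_x\rank\cO(x)$. A state is
\emph{regular} for the window if $\cO(x)$ has rank $r$ and each block has full
rank there. Regular states form an open dense set.

\begin{definition}\label{def:match}
A corrected EKF is \emph{matched} if, for every run and window,
\[
\Ker\cO(x_l^+)\subseteq\Ker\hat\cO
\]
whenever $x_l^+$ is regular. It is \emph{rank-safe} if $\rank\hat\cO\le r$ for
every run and window.
\end{definition}

A matched filter gains no information along the directions that the window
leaves unobserved. A rank-safe filter is only required to keep their number.

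\subsection{Observability Matching Conditions}

We address three questions.
\begin{itemize}
\item \textbf{Q1}: Is keeping the dimension easier than keeping the subspace?
\item \textbf{Q2}: Which systems have a matched filter with finite memory?
\item \textbf{Q3}: When does a transformation $T(x)$ suffice?
\end{itemize}

Call the system \emph{reversible} if for each $u$ there is $u'$ with
$f_{u'}=-f_u$. The usual odometry-driven models are reversible. For them, the
answer to Q1 is no.

\begin{lemma}\label{lem:rev}
For a reversible system, every rank-safe corrected EKF is matched.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rev}.
\end{proof}

The rows of all blocks span the observable codistribution \cite{HK}. Denote its
generic dimension by $n_o$. A vector field is \emph{unobservable} if every block
annihilates it. Let $\fg$ be the Lie algebra generated by the $f_u$. Its
unobservable elements form an ideal, and the quotient $\bar\fg$ is the
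\emph{observable Lie algebra}. If $n_o=n$, then $\bar\fg=\fg$.

Call a source \emph{nondegenerate} if two of its blocks, together with a third
block of any source, have linearly independent rows at some state.

\begin{assumption}\label{as:nd}
At some state, the blocks of the nondegenerate sources span a space of dimension
$n_o$.
\end{assumption}

For scalar sources this holds whenever $n_o\ge3$ and no source is
\emph{autonomous}. Here a source is autonomous if all its blocks are
proportional, that is, if locally $\dot y$ is a function of $y$ and $u$.

\begin{theorem}\label{th:nec}
Let Assumption~\ref{as:nd} hold and let $\dim\bar\fg=\infty$. For every tuning
and every finite-memory corrected EKF, matching fails on some run with two
measurements.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:quot} and~\ref{app:nec}.
\end{proof}

Together with the construction in the next section, this answers Q2.

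\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:an} and~\ref{as:nd}, and for any fixed tuning, the
following are equivalent.
\begin{enumerate}
\item[(a)] Some finite-memory corrected EKF is matched.
\item[(b)] The observable Lie algebra $\bar\fg$ is finite-dimensional.
\end{enumerate}
For a reversible system they are also equivalent to:
\begin{enumerate}
\item[(c)] Some finite-memory corrected EKF is rank-safe.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:nec} gives (a)$\Rightarrow$(b). Theorem~\ref{th:filter} gives
(b)$\Rightarrow$(a) and (b)$\Rightarrow$(c). Lemma~\ref{lem:rev} gives
(c)$\Rightarrow$(a).
\end{proof}

\begin{remark}
Assumption~\ref{as:nd} cannot be dropped. For decoupled scalar systems, each
measured directly, the ordinary EKF is matched whatever the dynamics. For
$M=\RR^2$ with the single source $y=x_1$, it is again matched whatever the
dynamics, since every window either has rank two or has row space spanned by
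$dx_1$. In both cases $\bar\fg$ can be infinite-dimensional.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:nec} uses $C$ only through the row space of
$\hat\cO$. For $Q=0$ and $R_i=0$, this is the null space of $P^+$. In that case
the theorem concerns the reported covariance itself: its range cannot always be
the unobservable subspace at the reported estimate. Also, if the filter depends
continuously on the measured values, failure persists on an open set of them.
\end{remark}

\section{Design of Matched Estimators}\label{sec:des}

\subsection{Transformations without Memory}

Let $T$ be an analytic invertible matrix function on a connected open set
$U\subseteq M$. The T-EKF of \cite{HTH} is the corrected EKF with
$C=T(x^+)^{-1}T(x^-)$. We test it only on runs whose nonzero corrections begin
and end in $U$. Its transformed propagation Jacobian is
\[
\bar F_u=(DT[f_u]+T\,Df_u)\,T^{-1}.
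\]
The next theorem answers Q3 for scalar sources.

\begin{theorem}\label{th:T}
Suppose that the sources are scalar, two of the $W_i$ are generically
independent, $n_o\ge3$, and all $R_i>0$.
\begin{enumerate}
\item[(i)] The T-EKF is matched if and only if, for every block $\beta$, the row
$\beta T^{-1}$ is a scalar function times a constant row on $U$.
\item[(ii)] If $n_o=n$, this is equivalent to
\begin{equation}\label{eq:form}
\begin{aligned}
\bar F_u(x)&=A(u)+\textstyle\sum_b a_b(x,u)\,E_b,\\
W_i(x)T(x)^{-1}&=\mu_i(x)\,c_i .
\end{aligned}
\end{equation}
Here $a_b$ and $\mu_i$ are scalars, the $E_b$ are constant complementary
projectors commuting with every $A(u)$, and each constant row $c_i$ satisfies
$c_iE_b=c_i$ for some $b$.
\item[(iii)] Suppose that, at some point of $U$, no nonzero quadratic form
vanishes on all blocks. If the T-EKF is matched, then near each point of $U$
there are coordinates $z$ in which the dynamics are affine in $z$ and each
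$dh_i$ has constant direction. Moreover, $T$ is a scalar multiple of
$\partial z/\partial x$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:T}.
\end{proof}

A constant propagation Jacobian is proposed in \cite{HTH} as one convenient
design. By (ii), state independence of this Jacobian, up to the scalars $a_b$, is
forced once every schedule must be served. By (iii), sufficiently varied
measurement directions leave only systems that are linear in other coordinates.

\subsection{Transformations with Memory}

The windows that end at the present measurement are nested, so their row spaces
form a chain. A single matrix can straighten a chain, even when no matrix
straightens all row spaces that might ever occur. It is therefore enough to
remember which chain is the current one.

Call a past measurement \emph{live} if its block raises the generic rank of the
blocks of all later measurements. There are at most $n_o$ live measurements, and
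one that has ceased to be live never becomes live again. Let $\Lambda_a(x)$ be
the row space of the $a$ newest live blocks, and let $r_a$ be its generic
dimension. Fix an analytic Riemannian metric on $M$, and write matrices in
orthonormal frames. Algorithm~\ref{alg} gives the filter at regular states.
Appendix~\ref{app:filter} completes its definition at the other states.

\begin{algorithm}[t]
\caption{Transformed EKF with memory}\label{alg}
\textbf{Initialization:} set $\hat x_0$, $P_0$ and an empty list\;
\textbf{Propagation:} propagate $\hat x$ and $P$; for each listed measurement,
propagate the flow from the present time back to its time\;
\textbf{List update:} put the new measurement first, and delete the entries that
are no longer live\;
\textbf{State update:} set $x^+=x^-+K\tilde y$, using a retraction on a
manifold\;
\textbf{Transformation:} by Gram--Schmidt, find orthogonal $T^\pm$ whose first
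$r_a$ rows span $\Lambda_a(x^\pm)$ for every $a$\;
\textbf{Covariance update:} apply \eqref{eq:upd} with $C=(T^+)^{-1}T^-$, or with
$C=I$ if $x^+=x^-$\;
\end{algorithm}

\begin{theorem}\label{th:filter}
Under Assumption~\ref{as:an} alone, the following hold.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} is matched and rank-safe for every tuning.
\item[(ii)] If all $R_i\succ0$, then for every window and every unit vector
$v\in\Ker\hat\cO$,
\begin{equation}\label{eq:var}
v^\top P_l^+v\ \ge\ \lambda_{\min}(P_k^-)\prod_{j=k}^{l-1}\|\hat F_j^{-1}\|^{-2}.
\end{equation}
\item[(iii)] If $\dim\bar\fg<\infty$, the filter has finite memory. Each of the
at most $n_o$ list entries is a source label and an element of a Lie group of
dimension $\dim\bar\fg$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

The measurement covariances do not appear in \eqref{eq:var}. Thus precise
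sensors cannot collapse the reported variance along an unobserved direction.
When $\dim\bar\fg=\infty$, parts (i) and (ii) remain valid if the filter stores
the inputs received since the oldest live measurement.

\section{Application in Multi-Source Target Tracking}\label{sec:tt}

\subsection{Problem Statement}
Consider the continuous-time form of the tracking model in \cite{HTH},
\begin{equation}\label{eq:robot}
\dot p=\mathbf R(\psi)v,\qquad \dot\psi=\omega,
\end{equation}
with inputs $v\in\RR^2$ and $\omega\in\RR$. Here $\mathbf R(\psi)$ is a rotation,
and we put $J=\mathbf R(\pi/2)$. Source $i$ measures the bearing, or the range,
of a known landmark $s_i$. There are at least two distinct landmarks.

\subsection{Transformation Design}

\begin{corollary}\label{cor:tt}
Let all $R_i>0$. No analytic transformation, on any open set, makes the T-EKF
rank-safe for this problem. Algorithm~\ref{alg} is matched and rank-safe with
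finite memory.
\end{corollary}
\begin{proof}
Since $\fg\cong\mathfrak{se}(2)$, the second claim follows from
Theorem~\ref{th:filter}.

Put $q_i=\mathbf R(\psi)^\top(s_i-p)$. A measurement taken from the point $a$ of
the present body frame has a block proportional to
\begin{equation}\label{eq:rows}
(J(q_i-a))^\top dq_i\qquad\text{or}\qquad(q_i-a)^\top dq_i ,
\end{equation}
for bearing or range respectively. Every $a\in\RR^2$ occurs. These blocks span
the rows of $dq_i$, so $n_o=3$, and two landmarks give generically independent
$W_i$. The system is reversible. If the T-EKF were rank-safe,
Lemma~\ref{lem:rev} and Theorem~\ref{th:T}(i) would give every block a constant
direction after transformation. The cross-ratio of four blocks of source $1$
would then be constant on $U$. By \eqref{eq:rows}, it is the cross-ratio of the
lines joining $q_1$ to four points $a_1,\dots,a_4$. For the corners of a square
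this is a nonconstant rational function of $q_1$, a contradiction.
\end{proof}

Here Algorithm~\ref{alg} is small. Only row spaces of dimension one and two
matter, so it is enough to keep the last two distinct pairs $(i,a)$. Each $a$
starts at zero and obeys $\dot a=-\omega Ja-v$. The matrices $T^\pm$ are
obtained by orthonormalizing the two rows \eqref{eq:rows} and appending their
cross product.

The difference is visible for a robot at rest, with bearings, $Q=0$, $P_0=I$ and
$R_i=\varepsilon$. For the transformation used in \cite{HTH}, the transformed
measurement row is
\[
-|d_i|^{-2}(Jd_i)^\top[\,I_2\ \ Js_i\,],\qquad d_i=s_i-\hat p .
\]
Take the schedule $1,2,1$, the additive state update, and
$d_2^\top(s_2-s_1)\ne0$. A small nonzero first innovation turns $d_1$. If the
second innovation is small enough, the three rows are independent, uniformly as
$\varepsilon\to0$. The T-EKF then reports $P=O(\varepsilon)$, although two
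bearings leave the robot free to move along a circle. For Algorithm~\ref{alg},
\eqref{eq:var} gives $\lambda_{\max}(P)\ge1$ after any number of these
measurements.

\section{Application in Cooperative Localization}\label{sec:cl}

Let several robots obey \eqref{eq:robot}, with independent inputs.

\begin{corollary}
For any sources satisfying Assumption~\ref{as:an}, Algorithm~\ref{alg} is
matched and rank-safe with finite memory. If the sources are scalar inter-robot
ranges or bearings, at least two pairs of robots are measured, and all $R_i>0$,
then no analytic transformation makes the T-EKF rank-safe.
\end{corollary}
\begin{proof}
The algebra $\fg$ is a finite sum of copies of $\mathfrak{se}(2)$. For the
second claim, keep an observed robot at rest and move its observer. This gives
the blocks \eqref{eq:rows}, with $q_i$ the relative position. A second pair
involves another robot and supplies a third independent row. The proof of
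Corollary~\ref{cor:tt} now applies.
\end{proof}

\section{Application in Visual-Inertial Navigation}\label{sec:vins}

\subsection{Problem Statement}
Consider
\[
\dot{\mathbf R}=\mathbf R[\omega-b_g]_\times,\quad
\dot v=\mathbf R(a-b_a)+g,\quad \dot p=v,
\]
with inputs $\omega,a\in\RR^3$, constant biases $b_g,b_a$, and static landmarks
$\ell$ that may belong to the state. There is at least one source. Each source
satisfies Assumption~\ref{as:an} and is a function either of $p$ or of one
vector $\mathbf R^\top(\ell-p)$. This covers cameras, ranges and position
fixes. Limits on the field of view are not modeled.

\subsection{Existence of a Matched Filter}

\begin{corollary}
Let $b_a$ be part of the state. A matched finite-memory corrected EKF exists if
$b_g$ is known. None exists if $b_g$ is also part of the state.
\end{corollary}
\begin{proof}
For $w\in\RR^3$, let $\Omega_w$, $V_w$ and $S_w$ be the fields
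$\dot{\mathbf R}=\mathbf R[w]_\times$, $\dot v=\mathbf Rw$ and
$\dot p=\mathbf Rw$. Let $Z$ be the field $\dot v=g$, $\dot p=v$. Then
$f_u=Z+\Omega_{\omega-b_g}+V_{a-b_a}$. Bracketing with $\Omega_w$ replaces the
index $w'$ of $\Omega_{w'}$, $V_{w'}$ or $S_{w'}$ by $w\times w'$. Also
$[V_w,Z]=S_w$, and the remaining brackets vanish. Functions of the biases behave
as constants.

If $b_g$ is known, $\fg$ lies in the $28$-dimensional algebra spanned by $Z$,
$\Omega_w$, $q(b_a)V_w$ and $q(b_a)S_w$, with $q$ affine.
Theorem~\ref{th:filter} applies.

Now let $b_g$ be unknown. The algebra $\fg$ contains $\Omega_w$, $V_w$ and $f_0$.
Products of skew-symmetric matrices span all $3\times3$ matrices, so repeated
brackets of $f_0$ with the $\Omega_w$ give $\Omega_{Bb_g}+V_{Bb_a}$ for every
matrix $B$. Taking $B=I$ gives $Z\in\fg$, and hence $S_w\in\fg$. For
$B=wc^\top$,
\[
[\Omega_{Bb_g}+V_{Bb_a},\,q(b_g)S_{w'}]=(c^\top b_g)\,q(b_g)\,S_{w\times w'} .
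\]
So $\fg$ contains $q(b_g)S_w$ for every polynomial $q$. For a suitable $w$, none
of these with $q\neq0$ is unobservable. Hence $\dim\bar\fg=\infty$.

Finally, choose the input $\omega$ equal to the value of $b_g$ at the state
considered, so that $\mathbf R$ is constant. The positions at three distinct
times are then an invertible affine function of $(p,v,b_a)$. Three blocks of any
one source are therefore independent at some state. Assumption~\ref{as:nd}
holds, and Theorem~\ref{th:nec} applies.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Connections}
The stored group elements are preintegrated inputs, in the spirit of
\cite{FCDS,BB19}. Theorem~\ref{th:main} thus says that, for nondegenerate
systems, matching with finite memory is possible exactly when the observable
dynamics can be preintegrated on a Lie group. Otherwise a designer must give up
exact matching, bounded memory, or the EKF form of
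Definition~\ref{def:filter}, for instance by changing the Jacobians.

\subsection{Advantages}
The criterion is checked by computing Lie brackets, and the group comes from that
computation. The group need not be the state space. Once $\dim\fg<\infty$, the
same algorithm serves every collection of sensors that satisfies
Assumption~\ref{as:an}.

\subsection{Limitations}
Matching removes one cause of inconsistency. It does not imply that the reported
covariance equals the error covariance, and we report no experiments.
Theorem~\ref{th:nec} concerns exact matching, with arbitrarily many input
changes between measurements. It does not exclude good approximations, or exact
matching when the number of input samples since the oldest live measurement is
bounded. Algorithm~\ref{alg} uses exact rank decisions, and we do not analyze
their replacement by numerical thresholds.

\section{Conclusions and Future Work}\label{sec:con}

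For nondegenerate complete analytic systems, a finite-memory corrected EKF can
match observability under every schedule exactly when the observable Lie algebra
is finite-dimensional. A transformation of the state alone is not enough even
for planar tracking, whereas a transformation with a short memory succeeds
whenever the criterion holds. Two questions remain open: how much memory
approximate matching requires, and what the criterion is for vector sources that
violate Assumption~\ref{as:nd}.

\appendix

\subsection{Proof of Lemma~\ref{lem:rev}}\label{app:rev}

Take a window of rank $r$ whose final estimate $x=x_l^+$ is regular. Continue
the run by reversing the inputs, and repeat measurement $j$ with zero innovation
on reaching $\varphi_j(x)$. The extended window has the same blocks as the
original one, up to a common flow, so its rank is still $r$.

No corrections occur during the extension, so the filter linearizes along a
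nominal trajectory. Referred back to $x$, its new rows span the row space of
$\cO(x)$, which has dimension $r$. Its old rows are those of $\hat\cO$. The total
rank is at most $r$, so the old rows lie in the row space of $\cO(x)$.
\hfill$\square$

\subsection{The Observable Quotient and a Rank-One Lemma}\label{app:quot}

Near a generic state, choose $n_o$ components $z$ of functions
$h_i\circ\varphi$ whose differentials span the observable codistribution.
Complete them to coordinates $(z,w)$ on a box. Let
\[
\fv=\operatorname{span}\{\psi^*f_u:\ \psi\in\cG,\ u\text{ arbitrary}\}.
\]
This space is $\cG$-invariant, and the flow of each $\psi^*f_u$ lies in $\cG$.

The observable codistribution is $\cG$-invariant. Hence every $X$ in $\fv$ or
$\fg$ projects to a vector field $\bar X$ in the variables $z$. By analyticity,
$\bar X=0$ exactly when $X$ is unobservable. So $\bar\fg$ is the projection of
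$\fg$. Write $\bar\fv$ for the projection of $\fv$.

\begin{lemma}\label{lem:same}
If either $\bar\fv$ or $\bar\fg$ is finite-dimensional, they are equal.
\end{lemma}
\begin{proof}
Suppose $\dim\bar\fv<\infty$. Differentiating the projection of
$(e^{tf_u})^*X$ shows that $\bar\fv$ is stable under brackets with $\bar f_u$.
Hence $\bar\fg\subseteq\bar\fv$.

Suppose $\dim\bar\fg<\infty$, and let $X\in\fg$. Lift
$e^{-t\operatorname{ad}\bar f_u}\bar X$ linearly to a curve $Y(t)$ in $\fg$. The
derivative of $(e^{tf_u})^*Y(t)$ is unobservable. So $(e^{-tf_u})^*X$ equals
$Y(t)$ modulo unobservable fields. These fields form a $\cG$-invariant space, and
iteration gives $\bar\fv\subseteq\bar\fg$. Each case implies the hypothesis of
the other.
\end{proof}

The next lemma is the rank-one criterion of \cite{GQS}, in a form that needs
neither a Lie bracket nor transitivity.

\begin{lemma}\label{lem:one}
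Let $\mathcal V$ be an infinite-dimensional space of analytic vector fields on a
connected open subset of $\RR^d$. For every $z_0$ in a residual set, there are a
nonzero complex row $\xi$ and a nonzero complex column $v$ such that, for every
$\nu\ge1$, some element of $\mathcal V\otimes\CC$ equals
\[
\big(\xi(z-z_0)\big)^\nu v+O(|z-z_0|^{\nu+1}).
\]
\end{lemma}
\begin{proof}
For each $\nu$, the space $j^\nu_z\mathcal V$ of $\nu$-jets has its maximal
dimension on an open dense set. Take $z_0$ in all these sets, and translate it
to $0$. Let $\Gamma_\nu$ be the space of degree-$\nu$ Taylor terms of the
elements of $\mathcal V$ that are $O(|z|^\nu)$. By analyticity,
$\Gamma_\nu\ne0$ for infinitely many $\nu$.

We claim that $\partial_a\Gamma_{\nu+1}\subseteq\Gamma_\nu$. Choose
$Y_b\in\mathcal V$ whose $\nu$-jets are a basis of $j_z^\nu\mathcal V$ for all
$z$ near $0$. If $X\in\mathcal V$ has $j_0^\nu X=0$, then
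$j_z^\nu X=\sum_bc_b(z)\,j_z^\nu Y_b$, with smooth $c_b$ vanishing at $0$.
Differentiating gives
$j_0^\nu(\partial_aX)=\sum_b\partial_ac_b(0)\,j_0^\nu Y_b$, which proves the
claim.

Let $I_\nu$ consist of the rows of homogeneous constant-coefficient differential
operators of order $\nu$ that annihilate $\Gamma_\nu$. By the claim,
$I=\bigoplus I_\nu$ is a submodule of $\CC[\partial]^d$. The quotient module is
finitely generated and has infinite dimension over $\CC$. By the
Nullstellensatz, its support contains a point $\xi\ne0$. By Nakayama's lemma,
its fiber at $\xi$ is nonzero. Thus there is $v\ne0$ with $p(\xi)v=0$ for all
$p\in I$. For $p\in I_\nu$,
\[
p(\partial)\big[(\xi z)^\nu v\big]=\nu!\,p(\xi)v=0 .
\]
Hence $(\xi z)^\nu v\in\Gamma_\nu\otimes\CC$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:nec}}\label{app:nec}

Suppose that a filter with memory $m\in\RR^D$ is matched on all runs with two
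measurements. Fix an integer $L>D+n^2$. We will recover $L$ independent
parameters of the input from $m$ and at most $n^2$ further numbers.

\emph{Step 1: the state and the two sources.}
By Lemma~\ref{lem:same}, $\bar\fv$ is infinite-dimensional. For each
nondegenerate source, fix a triple of blocks that witnesses nondegeneracy. By
Baire's theorem, there is a state $x$ in the box at which all these triples are
independent, the nondegenerate sources span the observable codistribution, and
Lemma~\ref{lem:one} applies to $\bar\fv$. Let $\xi,v$ be given by that lemma.
Center $z$ at $x$, and regard $\xi$ as the covector $\xi\,dz$.

Some nondegenerate source $j$ has a block that does not annihilate $v$ at $x$.
The three row spaces of its triple are independent, so their three pairwise sums
have zero intersection. One of these sums, complexified, omits $\xi$. Each pair
contains a block of source $j$. Hence a block of source $j$, some block
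$\psi^*W_i$, and $\xi$ have independent rows at $x$. Replacing $x$ by $\psi(x)$
and $z$ by $z\circ\psi^{-1}$, we may assume that $\psi$ is the identity.

\emph{Step 2: a family of inputs.}
For input values $u_1,\dots,u_k$ and $t\in\RR^k$, put
\[
\varphi_t=e^{-t_1f_{u_1}}\circ\dots\circ e^{-t_kf_{u_k}} .
\]
For $\tau\in\RR^k$ we have $\partial_\tau\varphi_t=D\varphi_t\,X_{t,\tau}$, where
$X_{t,\tau}\in\fv$ is linear in $\tau$. Consider three conditions:
\begin{enumerate}
\item[(1)] the rows of $W_i$, $\varphi_t^*W_j$ and $\xi$ are independent at $x$;
\item[(2)] $(\varphi_t^*W_j)(x)\,v\ne0$;
\item[(3)] the $L$-jets at $0$ of the $\bar X_{t,\tau}$ fill $j_0^L\bar\fv$.
\end{enumerate}
Each holds for some sequence of input values and some real $t$. For (1) and (2),
this is Step 1. For (3), choose fields $\psi_a^*f_{u_a}$ whose jets span, and
compose the maps $\psi_a^{-1}e^{-\sigma_af_{u_a}}\psi_a$ at $\sigma_a=0$.

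Concatenate the three sequences. Setting unused durations to zero shows that each
condition still holds for some $t$. Each therefore holds off a proper analytic
subset of $\RR^k$. So all three hold on a nonempty open set $\mathcal T$ of
\emph{positive} durations.

For $t\in\mathcal T$, consider the following run. Start at
$\hat x_0=\varphi_t(x)$ and measure source $j$ with zero innovation. Apply
$u_1,\dots,u_k$ for the times $t_1,\dots,t_k$, which brings the estimate to $x$.
Then measure source $i$. Denote the gain at this update by $K(t)$, and the memory
just before it by $m(t)$.

\emph{Step 3: the prior.}
Fix $t\in\mathcal T$. By (1), there is a real vector $a$ with
$(\varphi_t^*W_j)(x)a=0$, $W_i(x)a\ne0$ and $\xi a\ne0$. Put
$a_0=D\varphi_t(x)a$. Adding $a_0a_0^\top$ to $P_0$ adds exactly $aa^\top$ to the
covariance $P^-$ before the second update. It therefore changes $\xi P^-H^\top$.
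So we can choose $P_0$ with $\xi P^-H^\top\ne0$.

The null space of $P^-$ lies in the row space of $(\varphi_t^*W_j)(x)$. By (1),
the innovation covariance is invertible. Hence $\xi K(t)e\ne0$ for some
$e\in\RR^{p_i}$. Keep $P_0$ and $e$ fixed, and shrink $\mathcal T$ so that this
holds throughout $\mathcal T$.

Let the second innovation be $se$, and write
$(x_s,C_s)=\mathcal U_i(m(t),se)$. Let $\Pi_t(x')$ be the row space of $W_i$ and
$\varphi_t^*W_j$ at $x'$. It has dimension $p_i+p_j$ near $x$. For small $s$,
matching therefore gives
\begin{equation}\label{eq:key}
\Pi_t(x_s)=\Pi_t(x)\,C_s^{-1},\qquad x_s=x+sK(t)e+o(s).
\end{equation}

\emph{Step 4: these subspaces determine $L$ parameters.}
Fix any $t\in\mathcal T$. By (3) and Lemma~\ref{lem:one}, there are
$\tau_1,\dots,\tau_L\in\CC^k$ with
$\bar X_{t,\tau_\nu}=(\xi z)^\nu v+O(|z|^{\nu+1})$. By (2), some component
$\eta_t$ of $h_j\circ\varphi_t$ has $\kappa=d\eta_t(x)v\ne0$. Near $x$ it is a
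function of $z$, so
\[
\partial_{\tau_\nu}\eta_t=X_{t,\tau_\nu}\eta_t
=\kappa\,(\xi z)^\nu+O(|z|^{\nu+1}).
\]
By (1), there is a smooth field $Y$ near $x$, annihilated by $\Pi_t$, with
$\xi Y(x)\ne0$. Define $\lambda_s(\tau)=(Y\partial_\tau\eta_t)(x_s)$. Then
\[
\lambda_s(\tau_\nu)=\nu\kappa\,(\xi Y(x))\,(\xi K(t)e)^{\nu-1}s^{\nu-1}
+o(s^{\nu-1}).
\]
All leading coefficients are nonzero. These $L$ functions of $s$ are thus
linearly independent on the rationals in every neighborhood of zero. Choose
rationals $s_1,\dots,s_L$, small enough for \eqref{eq:key}, such that the matrix
$[\lambda_{s_b}(\tau_\nu)]$ is invertible.

Hold the point $x_s$ fixed. If the derivative of $t'\mapsto\Pi_{t'}(x_s)$ at $t$
vanishes in the direction $\tau$, then $\partial_\tau d\eta_t(x_s)$ lies in
$\Pi_t(x_s)$, and so $\lambda_s(\tau)=0$. Hence
$t'\mapsto(\Pi_{t'}(x_{s_b}))_{b\le L}$ has rank at least $L$ at $t$. For a
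suitable set $S$ of $k-L$ coordinates, the smooth map
\begin{equation}\label{eq:imm}
(t',x'_1,\dots,x'_L)\mapsto\big(t'_S,\ (x'_b,\Pi_{t'}(x'_b))_{b\le L}\big)
\end{equation}
is therefore an immersion at $(t,x_{s_1},\dots,x_{s_L})$.

\emph{Step 5: counting dimensions.}
For each $S$, the set on which \eqref{eq:imm} is an immersion is covered by
countably many open sets on which it has a Lipschitz left inverse. There are
also only countably many choices of $(s_1,\dots,s_L)$. By \eqref{eq:key}, each
pair $(x_{s_b},\Pi_t(x_{s_b}))$ is a piecewise Lipschitz function of $m(t)$ and
of a basis matrix of $\Pi_t(x)$. That matrix has at most $n^2$ entries.

It follows that $\mathcal T$ is covered by countably many Lipschitz images of
subsets of $\RR^{D+n^2+k-L}$. Since $D+n^2+k-L<k$, the open set $\mathcal T$ has
Lebesgue measure zero. This is a contradiction.
\hfill$\square$

\subsection{Proof of Theorem~\ref{th:T}}\label{app:T}

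Say that a row field or a bivector field is \emph{straight} if, after
transformation by $T^{-1}$, its values at any two points of $U$ are linearly
dependent.

\emph{Part (i).}
Suppose that the T-EKF is matched. Use a run as in Step 2 of
Appendix~\ref{app:nec}, with any sources $j,i$, any positive durations, and a
point $x\in U$ at which $W_i$ and $\varphi_t^*W_j$ are independent. Then
\eqref{eq:key} says that $\Pi_tT^{-1}$ takes the same value at $x$ and at $x_s$.
Its derivative along the gain is therefore zero.

Since $R_j>0$, the matrix $P^-$ ranges over an open set as $P_0$ varies, and the
gains span $\RR^n$. So $\Pi_tT^{-1}$ is locally constant. By analyticity in $x$,
the bivector $W_i\wedge\varphi_t^*W_j$ is straight. By analyticity in $t$, this
holds for all real durations. Thus $W_i\wedge\beta$ is straight for every source
$i$ and every block $\beta$. Runs with one measurement show in the same way that
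each $W_i$ is straight. This settles the autonomous sources.

Let $j$ be nonautonomous. We claim that $W_a\wedge W_b\wedge\beta\not\equiv0$ for
some sources $a,b$ and some block $\beta$ of source $j$. Let $W_1,W_2$ be
independent. If they do not serve, the blocks of $j$ generically span the plane
of $W_1,W_2$, which is then $\cG$-invariant. Since $n_o\ge3$, some $W_3$ lies
outside this plane. Now $W_1$, $W_3$ and any block of $j$ not proportional to
$W_1$ serve.

Such a $\beta$ spans the intersection of two straight planes, so it is straight.
Any other block of $j$ lies with $\beta$ in one analytic family
$\varphi_t^*W_j$. The independence condition holds for generic $t$, so every
member of this family is straight.

Conversely, let $\beta=\mu_\beta c_\beta T$ on $U$ for every block, with
$c_\beta$ a nonzero constant row. A correction sends $c_\beta T(x^-)$ to
$c_\beta T(x^+)$. Nominal propagation between two points of $U$ sends the line of
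$c_\beta T$ to the corresponding line of the propagated block. This is immediate
where $\beta\ne0$, and it follows elsewhere by continuity. Each row of $\hat\cO$
is therefore a multiple of the corresponding row of $\cO(x_l^+)$ when $x_l^+$ is
regular. The filter is matched.

\emph{Part (ii).}
Assume that all blocks are straight. The rows $c_\beta$ span $\RR^n$. Let
$\mathcal A$ be the algebra of matrices that have every $c_\beta$ as a left
eigenvector. It is diagonal in a suitable basis, and so it is spanned by
complementary projectors $E_b$. Each $c_\beta$ is fixed by one of them.

For small $t$, put $\varphi=e^{tf_u}$ and
$\Phi_t(x)=T(\varphi(x))D\varphi(x)T(x)^{-1}$. For every $x$, this matrix sends
$c_\beta$ to a multiple of $c_{\varphi^*\beta}$. Hence
$\Phi_t(x)\Phi_t(x_0)^{-1}\in\mathcal A$. Differentiating at $t=0$ gives
$\bar F_u(x)-\bar F_u(x_0)\in\mathcal A$. Moreover, $\Phi_t(x_0)$ permutes the
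lines of the $c_\beta$, so conjugation by it permutes the $E_b$. By continuity it
fixes each of them. This proves \eqref{eq:form}, with $A(u)=\bar F_u(x_0)$.

Conversely, assume \eqref{eq:form}. For small durations, the transformed
transition matrix is a state-independent matrix times an invertible combination
of the $E_b$, and these factors commute. So $\varphi_t^*W_i$ is straight on a
small ball for small $t$. Analyticity extends this to all $t$ and to all of $U$.

\emph{Part (iii).}
The hypothesis implies $n_o=n$. It also implies that there is only one projector,
since otherwise a product of two linear forms would vanish on all $c_\beta$.

Let $\theta=T\,dx$. Each $c_\beta\theta$ is generically proportional to an exact
form, so $c\theta\wedge d(c\theta)=0$ for $c=c_\beta$. This equation is quadratic
in $c$, and it therefore holds for every row $c$. Coordinate rows give
$d\theta^i=\sum_{j\ne i}a_{ij}\theta^j\wedge\theta^i$. Sums of two coordinate
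rows give $a_{ij}=a_{kj}$ for $j\ne i,k$. Thus $d\theta=\alpha\wedge\theta$ for a
one-form $\alpha$.

It follows that $d\alpha\wedge\theta^i=0$ for all $i$. As $n\ge3$, we get
$d\alpha=0$. Locally $\alpha=d\rho$ and $e^{-\rho}\theta=dz$. In the coordinates
$z$ every block has constant direction. Part (ii), applied to
$\partial z/\partial x$, gives $Df_u=A(u)+a(z,u)I$. Symmetry of second
derivatives forces $a$ to be independent of $z$, so $f_u$ is affine.
\hfill$\square$

\subsection{Proof of Theorem~\ref{th:filter}}\label{app:filter}

\emph{Part (i).}
The generic row space of each window ending at the latest measurement is one of
the $\Lambda_a$. Let $\hat\Lambda_a$ be the estimator's row space for the longest
such window, referred to the current estimate. These spaces are nested, and the
filter stores them. A \emph{limit chain} at $x$ is a limit of the chains
$(\Lambda_a(x_\nu))_a$ along regular states $x_\nu\to x$. At a regular state, the
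only limit chain is $(\Lambda_a(x))_a$. We maintain the following invariant:
\begin{quote}
$(\ast)$ The chain $(\hat\Lambda_a)_a$ is contained, term by term, in a limit
chain at the current estimate.
\end{quote}
It implies both matching and rank safety.

Propagation preserves $(\ast)$, because both chains are transported by the
nominal flow. Now let source $i$ report. The generic row spaces of the new
windows are those of $W_i$ and of $W_i$ together with each $\Lambda_a$. The
estimator's row spaces, before correction, are those of $H$ and of $H$ together
with each $\hat\Lambda_a$.

Take a sequence $x_\nu\to x^-$ that witnesses $(\ast)$. Regular states are open
and dense, so we may perturb it to be regular for the new windows without
changing the old limits. Pass to a subsequence along which the new chain
converges. The rows of $W_i$ are continuous, so each new estimator space lies in
the corresponding limit. Thus $(\ast)$ holds at $x^-$ for the new list. In
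particular, $\dim\hat\Lambda_a\le r_a$.

If $x^+=x^-$, take $C=I$. Otherwise choose an orthogonal $T^-$ such that the span
of its first $r_a$ rows contains $\hat\Lambda_a$ for all $a$. Choose an
orthogonal $T^+$ whose first $r_a$ rows span the terms of a limit chain at $x^+$.
At regular states we use the matrices of Algorithm~\ref{alg}. The correction
$C=(T^+)^{-1}T^-$ sends a row $cT^-$ to $cT^+$, and so restores $(\ast)$ at
$x^+$.

\emph{Part (ii).}
We use the information argument of \cite{BBB}. Transport $v$ backwards through
the estimator's transition matrices. At each update the transported vector lies
in $\Ker H_j$. Its squared norm with respect to $P^{-1}$ is therefore unchanged
by updates and corrections, and it is not increased by forward propagation. Since
the corrections are orthogonal,
\[
v^\top(P_l^+)^{-1}v\le\lambda_{\min}(P_k^-)^{-1}\prod_j\|\hat F_j^{-1}\|^2 .
\]
Now use $(v^\top Pv)(v^\top P^{-1}v)\ge1$.

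\emph{Part (iii).}
The construction uses past blocks only through their generic row spaces. Identify
two blocks if they have the same row space on an open dense set. Let $\mathcal K$
be the kernel of the action of $\cG$ on these classes. It suffices to store flows
modulo $\mathcal K$.

In the box of Appendix~\ref{app:quot}, the Pl\"ucker vectors of a block at
$(z,w)$ and at $(z,w')$ are linearly dependent. This is true near a point where
the row space is spanned by differentials of functions of $z$, and it extends by
analyticity. Consequently, two elements of $\cG$ that map a small open set into
the box, and induce the same map of $z$ there, are equal modulo $\mathcal K$.

By Lemma~\ref{lem:same}, there are fields $X_1,\dots,X_d$ of the form
$\psi^*f_u$ whose projections are a basis of $\bar\fg$. By Lie's theorems,
$\bar\fg$ generates a local action, on the variables $z$, of a connected simply
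connected Lie group $G$ of dimension $d$. In coordinates of the second kind near
the identity of $G$, define
\[
\sigma(g)=e^{t_1X_1}\circ\dots\circ e^{t_dX_d}\in\cG .
\]
For $g,g'$ near the identity, $\sigma(g)\sigma(g')$ and $\sigma(gg')$ induce the
same map of $z$. So $\sigma$ is a local homomorphism into $\cG/\mathcal K$.

A local homomorphism from a connected identity neighborhood of a simply connected
group into an abstract group extends to the whole group \cite[Ch.~II]{Ch}. The
extension sends the one-parameter subgroup that generates $\bar f_u$ to the
classes of $e^{tf_u}$. This holds for small $t$ by the same comparison, and then
for all $t$. Each listed flow can thus be stored as an element of $G$. It starts
at the identity and is multiplied by an exponential for each input segment.

It remains to check regularity. Countably many translates of the domain of
$\sigma$ cover $G$. On each, a representative flow, and hence a representative
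block, is analytic in $(g,x)$. To select a limit chain at $x^+$, use a chart from
a countable atlas and the first rational direction $b$ for which
$x^++\varepsilon b$ is regular for small $\varepsilon\ne0$. The limit of each
space is given by the first nonzero Taylor coefficient, in $\varepsilon$, of a
Pl\"ucker vector.

Fix the charts, the labels, the ranks, the rows selected for orthonormalization,
the direction $b$ and these vanishing orders. There are countably many choices.
For each, $(x^+,C)$ is given by a locally Lipschitz formula in the innovation and
in the stored estimate, covariance, group elements and chain. The stored data lie
in a finite union of finite-dimensional manifolds, which embeds in some $\RR^D$.
The filter therefore has finite memory.
\hfill$\square$

\end{document}
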